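# The cost of equal weights in Gaussian mixture approximation and estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinda, Klusowski and Barron fit mixtures of $k$ equally weighted Gaussians with covariance $\sigma^2I_d$. They bound the risk of a penalized maximum likelihood estimator by order $(\log n)^2/\sqrt n$ times a complexity constant. We find the worst-case rates for this model and for the exact penalized maximizer, with $d$ and $\sigma$ fixed.

Suppose the truth is a Gaussian mixture whose mixing distribution is subgaussian with variance parameter $r\sigma^2$. If $r>1$, the worst-case relative entropy approximation error has order exactly $(\log k)^{d/2}/k$, and the worst-case risk has order exactly $(\log n)^{(d+2)/4}/\sqrt n$. For bounded means the exact orders are $k^{-2}$ and $(\log n/n)^{2/3}$. For $0<r\le1$ they are $k^{-\beta}$ and $n^{-\beta/(1+\beta)}$ up to logarithmic factors, where $\beta=2-2r$ if $r\le1/3$ and $\beta=(1+r)^2/4r$ otherwise. This exponent is the Ingster–Donoho–Jin detection boundary in different coordinates.

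For subgaussian distributions that need not be mixtures, and with a sufficiently large moment bound, the intermediate regime disappears. The worst-case excess approximation error and excess redundancy jump between the two extreme orders as the variance parameter of the data crosses $\sigma^2$.

## 1 Introduction

Li [1999] proved that $k$-component mixtures approach the convex hull of a family of densities at rate $1/k$ in relative entropy, provided that the density ratios are bounded. Brinda, Klusowski and Barron [BKB] dispensed with that proviso, which let them treat Gaussians with unconstrained means. They work with *Gaussian radial basis mixtures* (GRBMs), which have equal weights and a fixed spherical covariance. Their approximation bound has order $(1+\log k)/k$. Balancing it against a penalty of order $k\log n$ leads to a risk bound of order $(\log n)^2/\sqrt n$. Both bounds carry complexity constants that depend on the data-generating distribution.

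Much faster rates are known when the weights are free. For subgaussian mixing distributions on the line, the approximation error decays exponentially in $k$ (Ma et al. [2024]). For subgaussian mixing distributions in $\mathbb R^d$, the nonparametric maximum likelihood estimator (MLE) has squared Hellinger risk of order at most $(\log n)^{d+1}/n$ (Saha and Guntuboyina [2020]). Wang and Li [2026] sharpened this to the minimax order $(\log n)^d/n$. One might therefore suspect that the rates in [BKB] are artifacts of the analysis.

We show that the answer depends on the tails. Let $r\sigma^2$ be the subgaussian variance parameter of the mixing distribution, or let $s\sigma^2$ be that of the data. The worst-case rates over the classes defined in Section 2 are as follows.

| Truth | Excess approximation error | Excess redundancy rate |
|---|---|---|
| mixture with bounded means, or any distribution with $s<1$ | $k^{-2}$ | $(\log n/n)^{2/3}$ |
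| mixture with $0<r\le1$ | $k^{-\beta(r)}$ | $n^{-\beta(r)/(1+\beta(r))}$ |
| mixture with $r>1$, or any distribution with $s>1$ | $(\log k)^{d/2}/k$ | $(\log n)^{(d+2)/4}/\sqrt n$ |

The first and last rows are sharp up to constants, and the middle row up to powers of a logarithm. For the mixture classes, the last column is also the worst-case risk of the exact penalized MLE. Its exponent is therefore $1/2$ precisely when $r\ge1$, and it never exceeds $2/3$.

The obstruction is that components of weight $1/k$ cannot imitate a cluster of weight $1/(4k)$. The price depends on how visible the cluster is, and the tails determine how far out it may sit. The upper bounds show that nothing substantially worse can happen.

The closest earlier results on equal weights come from sampling and from discrepancy theory. If the means are drawn at random from the mixing distribution, the expected relative entropy from the approximant to the truth is $O(1/k)$ for $r<1$ and $O((\log k)^{d+1}/k)$ for $r>1$ (Goldfeld et al. [2020], Block et al. [2022]). Block et al. identified the threshold $r=1$ for sampling, using distant light atoms as we do. Their lower bounds do not concern optimally placed means. Phillips and Tai [2018] and Tai [2020] use discrepancy to build equal-weighted approximations with small additive error, which is $O(1/k)$ in fixed dimension. We follow that strategy but need multiplicative control in the tails. Seeger [2025] studies equal weights in Wasserstein distance. We know of no earlier matching bounds for equal-weighted Gaussian mixtures over these classes.

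Section 2 treats approximation, and Section 3 treats redundancy and risk. Section 4 describes the limits of the results. All proofs follow the discussion.

## 2 Approximation error of equal-weighted mixtures

By rescaling, take $\sigma=1$. Let $\phi_\mu$ be the density of $N(\mu,I_d)$. For a finite measure $Q$, write $p_Q=\int\phi_\mu\,dQ(\mu)$. When $Q$ is a probability measure, $P_Q$ is the corresponding distribution, and $\mathcal C(\Phi)$ is the set of all such mixtures. The GRBM with means $\theta=(\mu_1,\dots,\mu_k)$ has density $p_\theta=\frac1k\sum_j\phi_{\mu_j}$.

We write $D$ for relative entropy, $H^2=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance, and $D_B=-2\log\int\sqrt{pq}$ for Bhattacharyya divergence. Thus $H^2\le D_B\le D$.

The first theorem is a pointwise approximation. It therefore controls the likelihood of every data set at once, with no complexity constant.

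**Theorem 2.1.** *There is a constant $C_d$ with the following property. For every $R\ge1$, every probability measure $Q$ on $[-R,R]^d$ and every $k$, some $\theta\in\mathbb R^{dk}$ satisfies*
$$p_\theta(x)\ge\Big(1-\frac{C_dR^d}{k}\Big)p_Q(x)\qquad\text{for all }x\in\mathbb R^d.$$

For unconstrained means we consider the following classes, with $r,s>0$:
$$\begin{aligned}
\mathcal M_0&=\{P_Q:\ \|\mu-\mathbb E\mu\|\le M\ \ Q\text{-almost surely}\},\\
\mathcal M_r&=\{P_Q:\ \mathbb E_{\mu\sim Q}\,e^{\|\mu-\mathbb E\mu\|^2/2r}\le M\},\\
\mathcal S_s&=\{P:\ \mathbb E_{X\sim P}\,e^{\|X-\mathbb EX\|^2/2s}\le M\}.
\end{aligned}$$
The constant $M$ is fixed. We assume $M\ge2$ for the mixture classes $\mathcal M_0$ and $\mathcal M_r$, and $M\ge M_0(d,s)$ for $\mathcal S_s$, where $M_0$ is supplied by the proofs.

Members of $\mathcal S_s$ satisfy $\mathbb Ee^{t\|X-\mathbb EX\|}\le Me^{st^2/2}$. This is the tail condition of [BKB] with a prefactor. Some prefactor is needed, since otherwise differentiation at $t=0$ forces $X$ to be constant.

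Let $p^*=p_{Q^*}$ maximize $\mathbb E_P\log p_Q(X)$ over probability measures $Q$. If $P$ is a mixture, then $p^*$ is its density. Define the *excess approximation error* of a class $\mathcal P$ by
$$A_k(\mathcal P)=\sup_{P\in\mathcal P}\ \inf_{\theta\in\mathbb R^{dk}}\ \mathbb E_P\log\frac{p^*(X)}{p_\theta(X)}.$$
The expectation equals $D(P\|P_\theta)-D(P\|\mathcal C(\Phi))$ whenever the latter divergence is finite. For $0<r\le1$, put
$$\beta(r)=\max_{0\le t\le1}(1+t)(1-rt)=\begin{cases}2-2r,&r\le1/3,\\[2pt](1+r)^2/4r,&1/3\le r\le1.\end{cases}$$

Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$ and the class. They may change from line to line.

**Theorem 2.2.** *The following hold for all sufficiently large $k$.*

*(a) If $\mathcal P=\mathcal M_0$, or $\mathcal P=\mathcal S_s$ with $s<1$, then $A_k(\mathcal P)\asymp k^{-2}$.*

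*(b) If $\mathcal P=\mathcal M_r$ with $0<r\le1$, then*
$$k^{-\beta(r)}(\log k)^{-C}\le A_k(\mathcal P)\le k^{-\beta(r)}(\log k)^{C}.$$

*(c) If $\mathcal P=\mathcal M_r$ with $r>1$, or $\mathcal P=\mathcal S_s$ with $s>1$, then $A_k(\mathcal P)\asymp(\log k)^{d/2}/k$.*

*The lower bounds remain true when the infimum ranges over all finite mixtures whose weights are at least $1/k$. For the mixture classes, they also remain true with $H^2$ in place of relative entropy.*

The exponent in (b) has a testing interpretation. Consider detecting a fraction $n^{-b}$ of observations shifted by $\sqrt{2\rho\log n}$. The boundary of Ingster [1997] and Donoho and Jin [2004] is the curve $(b,\rho)=(1/\beta(r),\,r/\beta(r))$. Up to logarithms, then, the worst-case error is the squared Hellinger distance created by one cluster of weight about $1/k$, placed as far out as the class allows. Rearranging all $k$ means to disguise that cluster gains only logarithmic factors.

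## 3 Redundancy and risk of the penalized MLE

Let $X_1,\dots,X_n$ be iid from $P$. As in [BKB], let $\mathbb L(k)=3dk\log(4nk)$. Let $(\hat k,\hat\theta)$ be a measurable maximizer of $\sum_i\log p_\theta(X_i)-\mathbb L(k)$ over $k\ge1$ and $\theta\in\mathbb R^{dk}$. Define the *excess redundancy rate*
$$\mathcal R_n(P)=\frac1n\,\mathbb E\Big[\sum_i\log\frac{p^*(X_i)}{p_{\hat\theta}(X_i)}+\mathbb L(\hat k)\Big].$$
This is the expected redundancy rate of [BKB] minus $D(P\|\mathcal C(\Phi))$, when that divergence is finite. In cases (a), (b) and (c) of Theorem 2.2, respectively, set
$$\varrho_n=\Big(\frac{\log n}{n}\Big)^{2/3},\qquad \varrho_n=n^{-\beta(r)/(1+\beta(r))},\qquad \varrho_n=\frac{(\log n)^{(d+2)/4}}{\sqrt n}.$$

**Theorem 3.1.** *Let $\mathcal P$ be a class from Theorem 2.2, and let $n$ be sufficiently large. Then $\sup_{P\in\mathcal P}\mathcal R_n(P)$ lies within a constant factor of $\varrho_n$ in cases (a) and (c), and within a factor $(\log n)^C$ of $\varrho_n$ in case (b). For the mixture classes, the same is true of*
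$$\sup_{P\in\mathcal P}\mathbb ED_B(P,P_{\hat\theta})\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb EH^2(P,P_{\hat\theta}).$$
*If $s\ne1$ and $P\in\mathcal S_s$ has a density, then $\mathbb EH^2(P,P_{\hat\theta})\le D(P\|\mathcal C(\Phi))+C\varrho_n$.*

The penalized MLE minimizes the redundancy for every sample. The lower bounds on $\mathcal R_n$ therefore apply to every GRBM estimator charged this penalty, including greedy ones.

For $r\le1$, the distribution used in the lower bound has only three components. Its constants $c_Q^2$ and $C_Q^2$, in the notation of [BKB], are at most $3$ and $O(\log n)$ respectively. Taking $r=1$ shows that their exponent $1/2$ cannot be improved even among truths of logarithmic complexity.

That distribution changes with $n$. The next theorem shows that a fixed one will also do.

**Theorem 3.2.** *For every $r>0$, there are a single $P\in\mathcal M_r$ and an infinite sequence of sample sizes along which*
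$$\mathbb EH^2(P,P_{\hat\theta})\ge\begin{cases}n^{-\beta(r)/(1+\beta(r))-o(1)},&r\le1,\\[2pt] c\,(\log n)^{(d+2)/4}/\sqrt n,&r>1.\end{cases}$$

In particular, when $d\ge7$ the risk at some fixed subgaussian mixture is not $O((\log n)^2/\sqrt n)$. A bound of that form needs a further hypothesis, such as the finite complexity constant of [BKB].

## 4 Discussion

The slow rates come from combining equal weights with a charge for every component. The proofs use only that $\mathbb L$ increases to infinity and that $\mathbb L(k)\asymp k\log n$ for $k\le n$, so they also cover BIC-type penalties. By contrast, take $k=n$ and drop the penalty. Theorem 2.2 and inequality (7) below then give squared Hellinger risk $O((\log n)^{d+1}/n)$ over each mixture class.

Our constants are not uniform in $d$, whereas [BKB] track the dimension explicitly. Our upper bounds and our risk lower bounds concern exact optimization, and do not determine the risk of the greedy variant. We have not found the exact logarithmic factors in case (b). For $\mathcal S_1$ we prove only the upper bound of case (c).

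## Proofs

All the problems are translation equivariant, so we assume $\mathbb EX=0$ when proving bounds that are uniform over a class. Each mixture class is contained in some $\mathcal S_s$ after enlarging $M$. We write $B(x,t)$ for a closed ball, and we often use $p_Q\le1$ for probability measures $Q$.

The maximizer $Q^*$ exists. Indeed, by Fatou's lemma, $Q\mapsto\mathbb E_P\log p_Q$ is upper semicontinuous on the vaguely compact set of subprobability measures, and a maximizer must have mass one.

We begin with the classical rounding argument of Beck and Fiala [1981]; see also Beck and Spencer [1984].

**Lemma 4.1.** *Let $S\subset\mathbb R^d$ be compact, and let $f_1\equiv1,f_2,f_3,\dots$ be continuous functions from $S$ to $[-1,1]$. If a measure $\nu$ on $S$ has integer mass $m$, then there are $\mu_1,\dots,\mu_m\in S$, not necessarily distinct, such that*
$$\Big|\sum_if_j(\mu_i)-\int f_j\,d\nu\Big|\le j\qquad\text{for all }j.$$

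*Proof.* Suppose first that $\nu$ has finite support. If exactly $t\ge1$ of its masses are not integers, there is a nonzero perturbation of those masses that preserves the integrals of $f_1,\dots,f_{t-1}$. Follow it until one more mass becomes an integer, and repeat.

Each mass stays between the floor and the ceiling of its initial value. The integral of $f_j$ is unchanged while $t>j$. Afterwards at most $j$ masses move, each by less than one, so the final error is less than $j$. Taking $j=1$ shows that the final total mass is $m$.

For general $\nu$, approximate it weakly by finitely supported measures of mass $m$ on $S$, and take a convergent subsequence of the resulting points of $S^m$. □

**Lemma 4.2.** *Let $S\subset y+[-h,h]^d$ be compact, and let $\nu$ be a measure on $S$ with integer mass $m$. There are $\mu_1,\dots,\mu_m\in S$ such that, for all $x$,*
$$\Big|\sum_i\phi_{\mu_i}(x)-p_\nu(x)\Big|\le C\,\phi_y(x)\,e^{2h\|x-y\|_1},$$
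*where $C$ depends only on $d$.*

*Proof.* Take $y=0$. For each multi-index $\alpha$, put $f_\alpha(\mu)=e^{-\|\mu\|^2/2}(\mu/h)^\alpha$. Then
$$\phi_\mu(x)=\phi_0(x)\sum_\alpha\frac{(hx)^\alpha}{\alpha!}f_\alpha(\mu).$$
List the constant function first, followed by the $f_\alpha$ in order of degree. The position of $f_\alpha$ is at most $1+(|\alpha|+1)^d\le C2^{|\alpha|}$. Apply Lemma 4.1 and sum the series. □

*Proof of **Theorem 2.1**.* Let $\nu$ be a measure of mass $m$ on a cube $y+[-1,1]^d$. Add mass at $y$ to reach $\lceil m\rceil$, and apply Lemma 4.2. The error is dominated by a bounded number of further components, because
$$\phi_y(x)e^{2\|x-y\|_1}\le e^{2d}\sum_{v\in\{-1,1\}^d}\phi_{y+2v}(x).$$
Hence $p_\nu$ is dominated everywhere by a sum of at most $m+C_1$ Gaussian densities, where $C_1$ depends only on $d$.

Split $[-R,R]^d$ into $N\le(2R)^d$ pieces, each contained in such a cube. If $k\le C_1N$, the theorem is trivial. Otherwise, apply the preceding paragraph to the restriction of $(k-C_1N)Q$ to each piece. This uses at most $k$ components. Placing any remaining ones arbitrarily gives $kp_\theta\ge(k-C_1N)p_Q$. □

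The next lemma uses the first-order condition for mixture likelihoods (Lindsay [1983]).

**Lemma 4.3.** *Suppose $P\in\mathcal S_s$ with $s<1$ and $\mathbb EX=0$. Then $Q^*$ is supported in $B(0,C)$, and $g(\mu):=\mathbb E_P[\phi_\mu/p^*]$ equals one on its support.*

*Proof.* Differentiating $\mathbb E_P\log((1-t)p^*+t\phi_\mu)$ at $t=0$, by monotone convergence, gives $g\le1$. Since $\int g\,dQ^*=1$, we have $g=1$ almost surely under $Q^*$.

Next, $\mathbb E_P\log p^*\ge\mathbb E_P\log\phi_0\ge-C_1$. Choose $L$, depending only on the class, with $P(B(0,L/2))\ge1/2$ and $e^{-L^2/8}\le\frac12e^{-2C_1}$. On $B(0,L/2)$ we have $p^*\le Q^*(B(0,L))+e^{-L^2/8}$, and $\log p^*\le0$ everywhere. It follows that $Q^*(B(0,L))\ge\frac12e^{-2C_1}$, and so
$$p^*(x)\ge c\,\phi_0(x)e^{-L\|x\|}.$$
Dominated convergence now shows that $g$ is continuous. Moreover,
$$g(\mu)\le Ce^{-\|\mu\|^2/2}\,\mathbb Ee^{(\|\mu\|+L)\|X\|}\le C\exp\Big(\frac{s(\|\mu\|+L)^2-\|\mu\|^2}{2}\Big).$$
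Since $s<1$, this is less than one outside a fixed ball. □

*Proof of the upper bounds in **Theorem 2.2**.*

*Case (a).* In both classes, $Q^*$ is supported in a fixed ball and $g=1$ on its support. Apply Lemma 4.2 to $kQ^*$, with $S$ equal to that support. The resulting $\theta$ satisfies
$$\mathbb E_P\frac{p_\theta}{p^*}=1,\qquad|p_\theta-p^*|\le\frac Ck\,\phi_0\,e^{C\|x\|},\qquad\min(p_\theta,p^*)\ge c\,\phi_0\,e^{-C\|x\|}.$$
Since $-\log u\le(1-u)+(1-u)^2/u$,
$$\mathbb E_P\log\frac{p^*}{p_\theta}\le\mathbb E_P\frac{(p_\theta-p^*)^2}{p_\theta\,p^*}\le\frac C{k^2}\,\mathbb Ee^{C\|X\|}\le\frac C{k^2}.$$

*Case (c).* This argument works for any $s>0$. Let $R=C_1\sqrt{\log k}$ with $C_1$ large. Let $\bar Q$ be the image of $Q^*$ under nearest-point projection onto $[-R,R]^d$.

On this cube, $p_{\bar Q}\ge p^*$. Outside it,
$$\log(p^*/p_{\bar Q})\le\tfrac12(\|x\|+R\sqrt d)^2\le C\|x\|^2.$$
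The tail condition therefore gives $\mathbb E_P\log(p^*/p_{\bar Q})\le1/k$. Applying Theorem 2.1 to $\bar Q$ adds at most $CR^d/k$.

*Case (b).* Let $p=p_Q$ be the density of $P$. Since $Q$ is centered, Jensen's inequality gives
$$p\ge e^{-\mathbb E\|\mu\|^2/2}\phi_0\ge c\,\phi_0.\tag{1}$$
Again take $R=C_1\sqrt{\log k}$. Partition $[-R,R]^d$ into $N=\lceil R^2\rceil^d$ congruent cubes $I$, whose half-side is then at most $1/R$. Write $y_I$ for the center of $I$, and put $w_I=Q(I)$ and $\epsilon_I=\min(w_I,1/k)$. By Markov's inequality,
$$\epsilon_I\le w_I\le Ce^{-\|y_I\|^2/2r}.\tag{2}$$
For large $C_1$, the restriction $Q_{\rm out}$ of $Q$ to the exterior of $[-R,R]^d$ has mass at most $k^{-3}$.

Whenever $m_I=\lfloor kw_I\rfloor\ge1$, apply Lemma 4.2 to the restriction of $Q$ to $I$, rescaled to have mass $m_I$. Put the remaining means, of which there are at most $N+1$, at the origin. By (2), all the means lie in $B(0,R/2)$ if $C_1$ is large.

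For $\|x\|\le R$ and $\mu\in I$, both $\phi_\mu(x)$ and the error bound of Lemma 4.2 are at most $C\phi_{y_I}(x)$. Rounding $w_I$ down to $m_I/k$ discards mass at most $\epsilon_I$. Thus, on $B(0,R)$,
$$|p_\theta-p|\le C\sum_I\epsilon_I\phi_{y_I}+\frac{N+1}k\phi_0+p_{Q_{\rm out}}.\tag{3}$$

At each $x$, let $F(u)=\min(u,u^2/p(x))$. Then $(\sqrt{p_\theta}-\sqrt p)^2\le F(|p_\theta-p|)$. Also $F(\sum_{j\le J}u_j)\le J^2\sum_jF(u_j)$ for nonnegative $u_j$, and $F(u)\le u^{1+t}p^{-t}$ for $0\le t\le1$. Take the $t$ that defines $\beta=\beta(r)$. By (1) and (2),
$$\int F(\epsilon_I\phi_{y_I})\le C\epsilon_I^{1+t}e^{t(1+t)\|y_I\|^2/2}\le C\epsilon_I^{(1+t)(1-rt)}\le Ck^{-\beta}.$$
The integrals of $F$ at the last two terms of (3) are at most $CN^2/k^2$ and $k^{-3}$. Since $\beta\le2$,
$$\int_{B(0,R)}(\sqrt{p_\theta}-\sqrt p)^2\le(\log k)^Ck^{-\beta}.$$

Finally, $D(P\|P_\theta)=\int p_\theta f(p/p_\theta)$, where
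$$f(u)=u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2.$$
We have $\log(p/p_\theta)\le(\|x\|+R)^2/2$. The contribution of $B(0,R)$ is therefore at most $CR^2$ times the preceding Hellinger integral. The rest is at most $\int_{\|x\|>R}(2\|x\|^2p+p_\theta)$, which is at most $k^{-2}$ for large $C_1$. □

We turn to the lower bounds. Let $\mathcal W_K$ be the set of finitely supported probability measures whose atoms all have mass at least $1/K$. It contains the mixing distribution of every GRBM with at most $K$ components. For two mixtures and a set $B$, put
$$\eta_B=\int_B|p_{Q'}-p_Q|,\qquad H_B^2=\int_B(\sqrt{p_{Q'}}-\sqrt{p_Q})^2.$$
Cauchy–Schwarz gives $\eta_B\le H_B(2\sqrt{P_Q(B)}+H_B)$, and hence
$$H_B^2\ge\min\Big\{\frac{\eta_B^2}{16P_Q(B)},\ \frac{\eta_B}2\Big\}.\tag{4}$$

The next lemma shows that a light atom cannot be imitated, even on a small window where it contributes very little of the density.

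**Lemma 4.4.** *Let $R\ge1$. Let the probability measure $Q$ have support $\{a,b_1,\dots,b_m\}\subset B(0,R)$, with $\|a-b_j\|\ge1$ for all $j$ and $Q(\{a\})=\epsilon\le1/(4K)$. Let $B=B(x_0,1/R)$, where $\|x_0\|\le2R$. Then every $Q'\in\mathcal W_K$ satisfies*
$$\eta_B\ge cR^{-C}\epsilon\,\phi_a(x_0),$$
*where $c$ and $C$ depend only on $d$ and $m$.*

*Proof.* Fix a smooth probability density $\omega_0$ supported in the unit ball. Put $\omega(x)=R^d\omega_0(R(x-x_0))$ and $W(\mu)=\int\omega\phi_\mu$. The operators $x_i+\partial_i$ commute, and $(x_i+\partial_i)\phi_\mu=\mu_i\phi_\mu$. For any polynomial $g$, integration by parts therefore gives
$$\int gW\,d(Q'-Q)=\int\big[g(x-\nabla)\,\omega\big]\,(p_{Q'}-p_Q)\,dx.$$

Use this with $g_0(\mu)=\prod_j\|\mu-b_j\|^2$ and with $\|\mu-a\|^2g_0(\mu)$. In each case the bracketed function is supported in $B$ and is bounded by $C_1R^{C_1}$. Put $G=g_0W$ and $d\lambda=G\,dQ'$. Then $\lambda$ is a nonnegative measure, and
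$$|\lambda(\mathbb R^d)-\epsilon G(a)|\le C_1R^{C_1}\eta_B,\qquad\int\|\mu-a\|^2d\lambda\le C_1R^{C_1}\eta_B.$$
On $B(a,1/2)$ we have $\|\nabla\log G\|\le4m+5R$. Hence $G\ge G(a)/2$ on $B(a,\delta)$, where $\delta=1/(8m+10R)$.

Suppose that $C_1R^{C_1}\eta_B\le\delta^2\epsilon G(a)/4$. The total mass of $\lambda$ then lies between $\frac34\epsilon G(a)$ and $\frac54\epsilon G(a)$, and at most $\frac14\epsilon G(a)$ of it lies outside $B(a,\delta)$. So $Q'$ has an atom in $B(a,\delta)$. That atom alone has $\lambda$-mass at least $G(a)/(2K)\ge2\epsilon G(a)$, a contradiction.

The lemma follows because $G(a)\ge W(a)\ge c\,\phi_a(x_0)$. □

When $r>1$ there is room for many light atoms, and their costs add.

**Lemma 4.5.** *There are constants $L,c_0,c>0$, depending only on $d$, with the following property. Fix $1<r_1<r_2$ and a finitely supported probability measure $Q_0$. Put $\epsilon=c_0/K$ and*
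$$\mathcal A=\{a\in L\mathbb Z^d:\ 2r_1\log K\le\|a\|^2\le2r_2\log K\},\qquad Q=(1-\epsilon|\mathcal A|)Q_0+\epsilon\sum_{a\in\mathcal A}\delta_a.$$
*For all sufficiently large $K$ and all $Q'\in\mathcal W_K$, the set $B=\bigcup_{a\in\mathcal A}B(a,1)$ satisfies $H_B^2\ge c|\mathcal A|/K$.*

*Proof.* Let $T_a(f)$ be the average of $f$ over $B(a,1/2)$ minus its average over $B(a,1)$. Then $|T_a(f)|\le C\int_{B(a,1)}|f|$, and $\gamma:=T_0(\phi_0)$ lies in $(0,1)$. Choose $L\ge3$ so that $\sum_{a\in L\mathbb Z^d\setminus\{0\}}\phi_a\le\gamma/8$ on $B(0,1)$. Set
$$c_0=\tfrac14(2\pi)^{-d/2}e^{-(\sqrt d+2)^2/2}.$$

Fix $a\in\mathcal A$. On $B(a,1)$ we have $p_{Q_0}\le K^{-r_1+o(1)}\le\gamma\epsilon/8$. Thus $0\le p_Q-\epsilon\phi_a\le\gamma\epsilon/4$ there. It follows that $p_Q\le2\epsilon$ on this ball and that $T_a(p_Q)\ge\gamma\epsilon/2$.

If $Q'$ has an atom within distance $\sqrt d+1$ of $a$, then $p_{Q'}\ge4\epsilon$ on $B(a,1)$. Otherwise $p_{Q'}$ is subharmonic on that ball, because
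$$\nabla_x^2\phi_\mu(x)=(\|x-\mu\|^2-d)\,\phi_\mu(x),$$
where $\nabla_x^2$ is the Laplacian. In that case $T_a(p_{Q'})\le0$.

Either way, $\eta_{B(a,1)}\ge c\epsilon$. Inequality (4) gives $H^2_{B(a,1)}\ge c\epsilon$, and we sum over the disjoint balls. □

The next lemma assembles the hard distributions. It measures error by a Hellinger affinity relative to a reference mixture, as Kleijn and van der Vaart [2006] do under misspecification. In cases (a), (b) and (c), respectively, let
$$b_K=cK^{-2},\qquad b_K=K^{-\beta(r)}(\log K)^{-C},\qquad b_K=c(\log K)^{d/2}/K.$$

**Lemma 4.6.** *For suitable constants in $b_K$ and every sufficiently large $K$, there are $P\in\mathcal P$ and a finitely supported $Q$ such that*
$$\Delta(Q'):=2-2\,\mathbb E_P\sqrt{p_{Q'}/p_Q}$$
*is at least $b_K$ on $\mathcal W_K$, and at least $-o(b_K)$ uniformly over all probability measures $Q'$. The density of $P$ is at most $Cp_Q$, and $\int p_Q\,e^{\|x\|^2/C}\le C$. For the mixture classes, $P=P_Q$ and $\Delta(Q')=H^2(P,P_{Q'})$.*

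*Proof.* In every case $P$ will have density $\psi p_Q/z$. Here $\psi\ge0$ is bounded, $\int\psi\phi_\mu\le1$ for all $\mu$, and $z=\int\psi p_Q$. Expanding the square gives
$$\Delta(Q')\ge\frac1z\Big[\int\psi\,(\sqrt{p_{Q'}}-\sqrt{p_Q})^2-(1-z)\Big].\tag{5}$$
For the mixture classes we take $\psi\equiv1$. The moment bound on $p_Q$ will hold because each $Q$ below is uniformly subgaussian. Let $e_1$ be the first coordinate vector, and let $\epsilon=1/(4K)$ in the first three constructions.

*The class $\mathcal M_0$.* Take $Q=(1-\epsilon)\delta_0+\epsilon\delta_{e_1}$. Lemma 4.4 with $R=2$ and $x_0=0$, followed by (4), gives $H_B^2\ge cK^{-2}$.

*The class $\mathcal S_s$ with $s<1$.* Let $\psi$ be a multiple of the sum of the densities of $N(\pm2e_1,sI_d)$. With $v=1+s$, the function $\int\psi\phi_\mu$ is proportional to $e^{-\|\mu\|^2/2v}\cosh(2\mu_1/v)$. Along the first axis, its logarithm has derivative $(2\tanh(2u/v)-u)/v$. This is positive on $(0,1]$ and negative on $[2,\infty)$. The maximum is therefore attained at two points $\pm be_1$ with $1<b<2$.

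Normalize that maximum to one, and take $Q=(1-\epsilon)\delta_{-be_1}+\epsilon\delta_{be_1}$. Then $z=1$. Since $\psi p_Q\le Ce^{-(1+1/s)\|x\|^2/2+C\|x\|}$, we have $P\in\mathcal S_s$ once $M\ge M_0(d,s)$. As before, $H_B^2\ge cK^{-2}$ for $B=B(0,1/2)$, and $\psi\ge c$ on this ball.

*The class $\mathcal M_r$ with $0<r\le1$.* Take
$$Q=(1-2\epsilon)\delta_0+\epsilon(\delta_a+\delta_{-a}),\qquad\|a\|^2=2r\log K.$$
This measure is centered, and its exponential moment is at most $3/2$. The value of $t$ that defines $\beta=\beta(r)$ is $t=\min\{1,(1-r)/2r\}$. It satisfies $1-r-2rt\ge0$ and $(1-t)(1-r-2rt)=0$. These relations are equivalent to
$$r(1+t)^2\le1+rt^2,\qquad2(1+rt^2)-r(1+t)^2=\beta.$$
In particular, $1+rt^2\le\beta$.

Apply Lemma 4.4 with $R=\|a\|$ and $x_0=(1+t)a$. We obtain
$$\eta_B\ge(\log K)^{-C}K^{-(1+rt^2)},\qquad P_Q(B)\le C\big(K^{-r(1+t)^2}+K^{-(1+rt^2)}\big)\le CK^{-r(1+t)^2}.$$
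Both terms in (4) are therefore at least $K^{-\beta}(\log K)^{-C}$.

*The class $\mathcal M_r$ with $r>1$.* Use Lemma 4.5 with $Q_0=\delta_0$ and $1<r_1<r_2<r$. Here $|\mathcal A|\asymp(\log K)^{d/2}$. The measure $Q$ is centered, and its exponential moment is at most $1+\epsilon|\mathcal A|K^{r_2/r}=1+o(1)$.

*The class $\mathcal S_s$ with $s>1$.* Use the same $Q$ with $1<r_1<r_2<r_3<s$. Let $\psi$ be the indicator of $\{\|x\|^2\le2r_3\log K\}$, a set that contains $B$ for large $K$. Gaussian tail bounds give
$$1-z\le K^{-r_3+o(1)}+o(\epsilon|\mathcal A|)=o(b_K),$$
so (5) yields both bounds on $\Delta$. Finally, $P$ is centered and
$$\mathbb E_Pe^{\|X\|^2/2s}\le z^{-1}\big[(1-1/s)^{-d/2}+\epsilon|\mathcal A|K^{r_3/s}\big]\longrightarrow(1-1/s)^{-d/2}.$$
Thus $P\in\mathcal S_s$ once $M$ exceeds this limit. □

*Proof of the lower bounds in **Theorem 2.2**.* Use Lemma 4.6 with $K=k$. For $Q'\in\mathcal W_k$, the optimality of $p^*$ and the inequality $\log u\ge2-2u^{-1/2}$ give
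$$\mathbb E_P\log\frac{p^*}{p_{Q'}}\ge\mathbb E_P\log\frac{p_Q}{p_{Q'}}\ge\Delta(Q')\ge b_k.$$
For the mixture classes, $\Delta$ is the squared Hellinger distance. □

To pass from approximation to estimation, we combine the argument of Barron and Cover [1991] with the small entropy of Gaussian mixtures (Ghosal and van der Vaart [2001], Zhang [2009]). We prove the form that we need.

**Lemma 4.7.** *Let $q$ be a probability density with $\int q\,e^{\|x\|^2/C_0}\le C_0$, and let $P$ have density at most $C_0q$. Put $\rho(Q)=\mathbb E_P\sqrt{p_Q/q}$. For $A\ge1$ and $n\ge3$,*
$$\mathbb E\sup_Q\Big[\frac1n\sum_i\log\frac{p_Q(X_i)}{q(X_i)}-2\log\big(\rho(Q)+n^{-A}\big)\Big]\le\frac{C(\log n)^{d+1}}n,\tag{6}$$
*where the supremum is over probability measures and $C$ depends only on $d$, $C_0$ and $A$.*

*Proof.* Let $R^2=C_1\log n$ and $\delta=e^{-R^2}$. For $\|x\|\le R$ and $j\ge e^3R^2$,
$$e^{-\|\mu\|^2/2}\,\frac{|\langle x,\mu\rangle|^j}{j!}\le\Big(\frac{eR^2}j\Big)^{j/2}\le e^{-j}.$$
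On $B(0,R)$, every $p_Q$ is therefore uniformly within $\delta$ of $\phi_0$ times a polynomial of degree at most $\lceil e^3R^2\rceil$. These approximants have supremum norm at most $2$ and lie in a space of dimension at most $CR^{2d}$.

Take a $\delta$-net of that norm ball, add $2\delta$ to each member, and discard members that are not needed. We obtain positive functions $u_1,\dots,u_N$, with $\log N\le CR^{2d+2}$, such that each $Q$ has an index $l$ with
$$p_Q\le u_l\le p_Q+4\delta\qquad\text{on }B(0,R).$$
Set $u_l=1$ outside this ball, so that $p_Q\le u_l$ everywhere. Then
$$\mathbb E_P\sqrt{u_l/q}\le\rho(Q)+2C_0\sqrt\delta\int\sqrt q+C_0\int_{\|x\|>R}\sqrt q\le\rho(Q)+n^{-A}.$$
The last step holds for large $C_1$, by Cauchy–Schwarz and the moment condition.

The variables
$$Y_l=\frac12\sum_i\log\frac{u_l(X_i)}{q(X_i)}-n\log\mathbb E_P\sqrt{u_l/q}$$
satisfy $\mathbb Ee^{Y_l}=1$. Hence $\mathbb E\max_lY_l\le\log N$. The supremum in (6) is at most $(2/n)\max_lY_l$. □

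Take $A=1$ and use $-\log u\ge1-u$. With $\xi_n=C(\log n)^{d+1}/n$, every estimator $\hat Q$ of the mixing distribution then satisfies
$$\mathbb E\big[2-2\rho(\hat Q)\big]\le\mathbb E\,\frac1n\sum_i\log\frac{q(X_i)}{p_{\hat Q}(X_i)}+\xi_n.\tag{7}$$

*Proof of **Theorem 3.1**.* Let $a_k$ denote the upper bound in Theorem 2.2. In cases (a), (b) and (c), let $k_n$ be the integer ceiling of
$$(n/\log n)^{1/3},\qquad n^{1/(1+\beta)},\qquad\sqrt n\,(\log n)^{(d-2)/4},$$
respectively. Put $U_n=a_{k_n}+\mathbb L(k_n)/n$. Comparing $\hat\theta$ with a good fixed $\theta\in\mathbb R^{dk_n}$ gives $\mathcal R_n(P)\le U_n$ throughout the class.

Let $K=K(n)$ be the least integer with $\mathbb L(K)\ge4nU_n$, so that $K\asymp nU_n/\log n$. Direct substitution shows that $U_n$ and $b_K$ both have order $\varrho_n$, up to constants in cases (a) and (c) and up to powers of $\log n$ in case (b). In all cases, $b_K=O(U_n)$ and $\xi_n=o(b_K)$.

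*Redundancy.* Take $P$ and $Q$ from Lemma 4.6, and apply (7) with $q=p_Q$. Let $\hat Q$ be the mixing distribution of $P_{\hat\theta}$. Since $\mathbb E_P\log p_Q\le\mathbb E_P\log p^*$,
$$\mathbb E\big[\Delta(\hat Q)+\mathbb L(\hat k)/n\big]\le\mathcal R_n(P)+\xi_n.$$
The bracket is at least $b_K$ when $\hat k\le K$, and at least $4U_n-o(b_K)$ otherwise. Hence $\mathcal R_n(P)\ge c\,b_K$.

*Hellinger risk.* Let $P\in\mathcal P$ have a density, and take $q$ to be that density in (7). This gives
$$\mathbb E\big[H^2(P,P_{\hat\theta})+\mathbb L(\hat k)/n\big]\le D(P\|\mathcal C(\Phi))+U_n+\xi_n\le D(P\|\mathcal C(\Phi))+2U_n,$$
which proves the Hellinger upper bounds.

In a mixture class, $D(P\|\mathcal C(\Phi))=0$. Markov's inequality then gives $\mathbb P(\hat k>K)\le1/2$. Consequently, *every* $P$ in a mixture class satisfies
$$\mathbb EH^2(P,P_{\hat\theta})\ge\frac12\inf_{Q'\in\mathcal W_{K(n)}}H^2(P,P_{Q'}).\tag{8}$$
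Lemma 4.6 gives the lower bound for $H^2$, and hence for $D_B$.

*Bhattacharyya risk.* Let $P$ belong to a mixture class, and put $T=\max_i\|X_i\|$. Projecting a mean onto the convex hull of the data increases the likelihood, as observed in [BKB, Lemma 4.4]. Hence all fitted means lie in $B(0,T)$. Together with (1), this gives
$$\rho(\hat Q)=\int\sqrt{p\,p_{\hat\theta}}\ge e^{-C(1+T^2)}.$$
Choose $C_1$ so that $\mathbb E[(1+T^2)\mathbf 1\{T^2>C_1\log n\}]\le1/n$. Then choose $A$ so that $\rho(\hat Q)\ge n^{1-A}$ whenever $T^2\le C_1\log n$.

The difference $D_B(P,P_{\hat\theta})+2\log(\rho(\hat Q)+n^{-A})$ is at most $2/n$ on that event, and at most $C(1+T^2)$ off it. Inequality (6) now gives
$$\mathbb ED_B(P,P_{\hat\theta})\le\mathcal R_n(P)+C\xi_n\le2U_n.\qquad\square$$

*Proof of **Theorem 3.2**.* Starting from $Q_0=\delta_0$, we construct symmetric, finitely supported measures $Q_j$. At step $j$ we choose a large sample size $n_j$ and set $K_j=K(n_j)$, as defined in the preceding proof.

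If $r>1$, obtain $Q_j$ from $Q_{j-1}$ by Lemma 4.5, with $K=K_j$ and fixed $1<r_1<r_2<r$. The constant in that lemma does not depend on $Q_{j-1}$. For large $n_j$, therefore,
$$\inf_{Q'\in\mathcal W_{K_j}}H^2(P_{Q_j},P_{Q'})\ge h_j:=c(\log K_j)^{d/2}/K_j.$$

If $r\le1$, put $\epsilon=1/(4K_j)$ and
$$Q_j=(1-2\epsilon)Q_{j-1}+\epsilon(\delta_a+\delta_{-a}),\qquad\|a\|^2=2r\log(2^{-j}K_j).$$
Hold $j$ and $Q_{j-1}$ fixed, and let $n_j\to\infty$. Lemma 4.4 applies with a fixed $m$, and $p_{Q_{j-1}}\le K_j^{o(1)}\phi_0$ on its window $B$. The calculation in Lemma 4.6 then bounds the same infimum below by $K_j^{-\beta-o(1)}$. For large $n_j$, this is at least $h_j:=K_j^{-\beta-1/j}$.

In either case we can take $n_j$ so large that three further conditions hold:

- $K_j>K_{j-1}$, where $K_0=1$;
- the moment $\int e^{\|\mu\|^2/2r}dQ_j$ exceeds that of $Q_{j-1}$ by at most $2^{-j}$;
- the total variation norm of $Q_j-Q_{j-1}$ is at most $2^{-j}K_{j-1}^{-4}$.

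The $Q_j$ then converge in total variation to a symmetric probability measure $Q$. By Fatou's lemma its exponential moment is at most $2$, so $P_Q\in\mathcal M_r$.

Moreover, $H^2(P_Q,P_{Q_j})\le K_j^{-4}=o(h_j)$. The triangle inequality gives
$$\inf_{Q'\in\mathcal W_{K_j}}H^2(P_Q,P_{Q'})\ge h_j/4$$
for large $j$. Apply (8) at $n=n_j$ and substitute the order of $K(n_j)$. □

## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

J. Beck and J. Spencer. Integral approximation sequences. *Mathematical Programming*, 30:88–98, 1984.

A. Block, Z. Jia, Y. Polyanskiy, and A. Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128, 2022.

[BKB] W. D. Brinda, J. M. Klusowski, and A. R. Barron. Expected redundancy of mixtures from unconstrained families. Manuscript.

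D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, 32:962–994, 2004.

S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29:1233–1263, 2001.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66:4368–4391, 2020.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *The Annals of Statistics*, 34:837–877, 2006.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

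B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11:86–94, 1983.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. arXiv:1802.01751, 2018.

S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48:738–762, 2020.

B. Seeger. Error estimates for deterministic empirical approximations of probability measures. arXiv:2510.03451, 2025.

W. M. Tai. Optimal coreset for Gaussian kernel density estimation. arXiv:2007.08031, 2020.

X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.

C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19:1297–1318, 2009.
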